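# Dimension-Free Generalization Bounds with Optimal Negative-Sample Dependence for Adversarial Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial contrastive learning trains a representation to distinguish an attacked anchor from $K$ negative samples. Ghanooni et al. (2024) proved generalization bounds that are logarithmic in $K$, at the price of a factor $\sqrt D$ in the input dimension. We prove a bound for general feature classes in which an $\ell_p$-attack, $2\le p\le\infty$, contributes only an additive, dimension-free term. We then determine how generalization depends on $K$ in high dimension. For $d$ linear features of bounded Frobenius norm, the rate from $n$ samples is $\sqrt{\log K/n}$ up to powers of $\log n$, an improvement by a factor $\sqrt{dD}$. Under a Schatten $q$-norm constraint with $2\le q\le4$, the worst-case rate over Lipschitz losses is $\min\{K,d,n^{1/3}\}^{1-2/q}/\sqrt n$, with upper and lower bounds matching up to logarithms. Thus, for every $q\in(2,4]$, an adversary can turn the logarithmic cost of negative samples into a polynomial one. The general bound also applies to deep networks.

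## 1 Introduction

Contrastive learning builds representations by comparing an anchor with one similar sample and many dissimilar ones (Arora et al., 2019). Adversarial contrastive learning (ACL) makes this comparison after a worst-case perturbation of the anchor (Kim et al., 2020). In applications, both the number $K$ of negatives and the input dimension $D$ are large.

Zou & Liu (2023) gave generalization bounds for ACL that grow polynomially in $K$. Ghanooni et al. (2024) reduced this growth to a logarithm. Their main theorem covers the feature class on a sample enlarged by a net of the perturbation set. The net has size exponential in $D$, so both of their applications multiply the complexity of the model by $\sqrt{D+\log K}$. This factor comes on top of the Euclidean radius of the attack, and it is insensitive to $K$ until $K$ is exponential in $D$. We ask whether $D$ can be removed, and whether the dependence on $K$ remains logarithmic once it is.

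Our contributions are as follows.

- We bound the generalization error by the entropy of the feature class modulo rotations of the input, plus an additive term (Theorem 4.1). Every bounded attack is allowed. For $\ell_p$-attacks with $p\ge2$, the additive term is dimension-free.
- We find the optimal rate for linear features with Schatten constraints, up to logarithms (Theorems 5.1 and 6.1). For general Lipschitz losses, logarithmic dependence on $K$ ends exactly at the Frobenius norm.
- We remove the factor $\sqrt D$ for the deep networks considered by Ghanooni et al. (Corollary 5.2). We also show that it cannot be removed for arbitrary convex perturbation sets (Proposition 6.2).

Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4, 5 and 6 present the general theorem, its applications and the lower bounds. Proofs are in Section 7 and the appendix, and Section 8 concludes.

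## 2 Related Work

**Contrastive Learning.** Arora et al. (2019) introduced the latent-class model used here. Lei et al. (2023) and Hieu et al. (2024) obtained bounds logarithmic in $K$ for $\ell_\infty$-Lipschitz losses. Li et al. (2026) and Whiteley (2026) study the role of $K$ for InfoNCE-type objectives. These analyses have no adversary.

**Adversarial Robustness.** Yin et al. (2019) showed that $\ell_\infty$-attacks force a dimension dependence, which in our bounds is accounted for by the Euclidean radius of the attack. Discretizing the perturbation set is due to Mustafa et al. (2022). Xiao et al. (2024) avoid the resulting $\sqrt D$ for supervised networks, but need entrywise $\ell_1$-bounds on the weights in place of the smaller $(2,1)$-norms of Bartlett et al. (2017). Our network argument uses the layerwise induction of the latter paper. Products of Frobenius norms of adjacent layers arise in it, as they do in the non-adversarial bound of Shamir (2026).

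**Adversarial Contrastive Learning.** The closest works are Zou & Liu (2023), Ghanooni et al. (2024) and Wen et al. (2024). The last also obtains logarithmic dependence on $K$, together with optimistic rates for smooth losses. Under the norm constraints studied here, we know of no earlier ACL bound that is both dimension-free and logarithmic in $K$.

**Techniques.** Passing from Rademacher averages through shattering to $\ell_\infty$-covers follows Srebro et al. (2010) and Lei et al. (2023). The entropy of zonoids in a fixed dimension was estimated by Gardner et al. (2006); we need an estimate uniform in the dimension. Encoding subsets by nearly orthogonal vectors, as two of our lower bounds do, is in the spirit of Feldman (2016) and Magen & Shamir (2023).

## 3 Problem Formulation

Throughout, $C,c>0$ are absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B^D$ for the unit ball and $O(D)$ for the orthogonal group. A set $H$ has support function $h_H(v)=\sup_{u\in H}\langle u,v\rangle$ and Gaussian width $w(H)=\mathbb E\,h_H(g)$, where $g$ is standard Gaussian. Suprema are assumed measurable.

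### 3.1 Contrastive Representation Learning

The sample $S$ consists of $n$ i.i.d. tuples $X_i=(x_i,x_i^+,x_{i1}^-,\dots,x_{iK}^-)$ of points in $\mathbb R^D$ of norm at most $\Psi$. Features $f:\mathbb R^D\to\mathbb R^d$ come from a class $\mathcal F$. The loss $\ell:\mathbb R^K\to\mathbb R_+$ is $\lambda$-Lipschitz for the $\ell_\infty$-norm. The hinge loss $(1+\max_k(-v_k))_+$ and the logistic loss both have $\lambda=1$.

Our upper bounds hold for any distribution of tuples. Our lower bounds use *discrete latent-class distributions*, in which $x,x_1^-,\dots,x_K^-$ are i.i.d. on a finite set and $x^+=x$. This is the model of Arora et al. (2019) with each class a single point.

### 3.2 Adversarial Contrastive Representation Learning

A *zonoid* is a Hausdorff limit of finite sums of segments $[-b,b]$. The $\ell_p$-balls with $2\le p\le\infty$ are zonoids (Bolker, 1969), as are their linear images and sums. As recalled in Appendix A.1, for every zonoid $\mathcal B$ of Euclidean radius $\rho$ there is a random vector $\xi$ such that

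$$h_{\mathcal B}(v)=\rho\,\mathbb E|\langle\xi,v\rangle|,\qquad \mathbb E\,\xi\xi^T\preceq2I.\tag{1}$$

The adversary may move the anchor $x$ to any point of $\mathcal A(x)+\mathcal B$, where $\mathcal A(x)$ is an arbitrary nonempty set and $\mathcal B$ is a zonoid of radius $\rho$. We fix $\Psi'\ge\Psi$ with $\|x'\|+\rho\le\Psi'$ for all $x'\in\mathcal A(x)$. Taking $\mathcal B=\{0\}$ gives every bounded attack. A *zonoid attack* is the case $\mathcal A(x)=\{x\}$, $\Psi'=\Psi+\rho$. For $p\ge2$, the $\ell_p$-attack with budget $\beta$ is a zonoid attack with $\rho=\beta D^{1/2-1/p}$.

**Definition 3.1 (Adversarial loss and generalization gap).** Let

$$g_f(X)=\sup_{\tilde x\in\mathcal A(x)+\mathcal B}\ell\big(\{f(\tilde x)^T(f(x^+)-f(x_k^-))\}_{k=1}^K\big),$$

$$\operatorname{Gap}(\mathcal F)=\sup_{f\in\mathcal F}\Big|\mathbb E g_f(X)-\frac1n\sum_{i=1}^ng_f(X_i)\Big|.$$

We call the $K$ arguments of $\ell$ *scores*. We assume that all $g_f$ take values in a common interval of length $B$, and set $\Gamma=3B\sqrt{\log(4/\gamma)/(2n)}$ for $\gamma\in(0,1)$.

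## 4 Generalization Error Bounds

**Definition 4.1 (Entropy).** The entropy of a pseudometric space at scale $\epsilon$ is the logarithm of the smallest number of cells in a partition into sets of diameter at most $\epsilon$.

Passing to a common refinement of partitions at most adds their entropies. Let $\mathcal E_S(\epsilon)$ be the entropy of $\mathcal F$ for $d_S(f,f')=\max_i|g_f(X_i)-g_{f'}(X_i)|$. The Rademacher bound and Dudley's integral (Mohri et al., 2018; Srebro et al., 2010) give, with probability at least $1-\gamma$,

$$\operatorname{Gap}(\mathcal F)\le\Gamma+24I(S),\qquad I(S)=\inf_{a>0}\Big(a+\frac1{\sqrt n}\int_a^\infty\sqrt{\mathcal E_S(\epsilon)}\,d\epsilon\Big).\tag{2}$$

Also $\mathbb E\operatorname{Gap}(\mathcal F)\le24\,\mathbb EI(S)$. All our upper bounds estimate $I(S)$, so they hold in expectation without $\Gamma$.

Two features can have similar adversarial losses without agreeing at each perturbation. It suffices that every perturbation against one is matched by *some* perturbation against the other. This lets us compare features after rotating their inputs.

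**Definition 4.2 (Entropy modulo rotations).** For $u,v\in\mathbb B^D$, put $\kappa_f(u,v)=f(\Psi'u)^Tf(\Psi v)$. Let $\mathcal E_{\rm rot}(\epsilon)$ be the entropy of $\mathcal F$ for

$$d_{\rm rot}(f,f')=\inf_{Q\in O(D)}\sup_{u,v\in\mathbb B^D}|\kappa_f(u,v)-\kappa_{f'}(Qu,Qv)|.$$

**Assumption 4.1.** For each $f\in\mathcal F$ there is a matrix $T_f\succeq0$ with

$$|\kappa_f(u,v)-\kappa_f(u',v')|\le\|T_f(u-u')\|+\|T_f(v-v')\|\qquad(u,u',v,v'\in\mathbb B^D).$$

The $\lceil\sqrt n\rceil$ largest eigenvalues of $T_f$ have sum at most $\tau$ and sum of squares at most $\varphi^2$.

Such matrices exist for all Lipschitz features. Lists of eigenvalues are padded with zeros when necessary. The sample enters our bound through

$$\omega=w(H_S),\qquad H_S=\{x'/\Psi':x'\in\mathcal A(x_i),\ i\le n\}\cup\{x_i^+/\Psi,\ x_{ik}^-/\Psi:i\le n,\ k\le K\}.$$

We always have $\omega\le\sqrt D$. For zonoid attacks, $\omega\le\sqrt{2\log(n(K+2))}$.

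The analysis has three steps. Lemma 4.1 counts the ways in which a rotation can act on the data. Lemmas 4.2 and 4.3 count the ways in which it can act on the perturbation set. Lemma 4.4 combines the counts.

**Lemma 4.1.** Let $H$ be a nonempty subset of a Euclidean unit ball, and let $b$ be a nonnegative vector. For the distance $\sup_{u\in H}\|(W-W')u\|$, the matrices whose $j$-th row has norm at most $b_j$ for all $j$ have entropy at most

$$C\big(\|b\|_1^2+\|b\|^2w(H)^2\big)/\epsilon^2.$$

The next lemma measures the effect of adding a block of small eigenvalues to larger ones. The larger ones affect the estimate only through their number and a logarithm.

**Lemma 4.2.** Let $m\in\mathbb N$ and $t,\epsilon\in(0,1]$. Consider all functions on $\mathbb B^m\times\mathbb B^D$ of the form

$$\Phi(a,z)=\mathbb E\big(|\langle\zeta,a\rangle+\langle\vartheta,z\rangle|-|\langle\zeta,a\rangle|\big),$$

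where the random vectors $\zeta,\vartheta$ satisfy $\mathbb E\zeta\zeta^T\preceq2I$, $\mathbb E\vartheta\vartheta^T\preceq2t^2I$ and $\mathbb E\|\vartheta\|^2\le2mt^2$. Let $J\ge\log(3m/\epsilon)$, and let $\Omega$ be a set of at most $e^{mJ}$ pairs $(a,z)$. The entropy of these functions in the supremum norm on $\Omega$ is at most $C(mt/\epsilon)^2J^4$.

The moment conditions also give

$$|\Phi(a,z)-\Phi(a',z')|\le3\|a-a'\|+2t\|z-z'\|.\tag{3}$$

**Lemma 4.3.** Let $Z\subset\mathbb B^D$ be a zonoid, and let $T\succeq0$ have trace at most $\tau$. The family $\{TQZ:Q\in O(D)\}$ has entropy at most $C(\tau/\epsilon)^2\log^5(2+\tau/\epsilon)$ in the Hausdorff distance.

**Lemma 4.4.** Under Assumption 4.1, for every $\epsilon\ge\tau/\sqrt n$,

$$\mathcal E_S(18\lambda\epsilon)\le\mathcal E_{\rm rot}(\epsilon)+C\,\frac{\tau^2\log^5(en)+\varphi^2\omega^2}{\epsilon^2}\,\mathbf 1\{\epsilon<2\tau\}.$$

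Inserting this into (2) gives our general bound.

**Theorem 4.1.** Under Assumption 4.1, with probability at least $1-\gamma$,

$$\operatorname{Gap}(\mathcal F)\le\Gamma+C\lambda\inf_{a>0}\Big(a+\frac1{\sqrt n}\int_a^\infty\sqrt{\mathcal E_{\rm rot}(\epsilon)}\,d\epsilon\Big)+C\lambda\,\frac{\tau\log^4(en)+\varphi\,\omega\log(en)}{\sqrt n}.$$

**Remark.** Unlike Theorem 4.1 of Ghanooni et al. (2024), this bound involves no net of the perturbation set, no Lipschitz parametrization of the attack and no $\ell_1$-bound on the features. The entropy integral does not depend on $K$. Their estimate can still be smaller for a small class whose matrices $T_f$ have many large eigenvalues. Both arguments bound $\mathcal E_S$, so one may use the better estimate at each scale.

**Remark.** An $\ell_1$-attack can be placed in $\mathcal A(x)$, where it adds at most $\sqrt{2\log(2D)}$ to the bound on $\omega$.

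## 5 Applications

### 5.1 Linear Features

Let $\|U\|_{S_q}$ be the $\ell_q$-norm of the singular values of $U$, and set

$$\mathcal F_q=\{x\mapsto Ux:U\in\mathbb R^{d\times D},\ \|U\|_{S_q}\le\Lambda\},\qquad m_*=\min\{K,d,\lceil n^{1/3}\rceil\}.$$

The case $q=2$ is the Frobenius constraint of Ghanooni et al.

**Theorem 5.1.** For every zonoid attack, the following bounds hold with probability at least $1-\gamma$.

(a) For $q=2$,
$$\operatorname{Gap}(\mathcal F_2)\le\Gamma+C\lambda\Lambda^2\Psi(\Psi+\rho)\,\frac{\log^4(en)+\sqrt{\log K}\,\log(en)}{\sqrt n}.$$

(b) For $2\le q\le4$,
$$\operatorname{Gap}(\mathcal F_q)\le\Gamma+C\lambda\Lambda^2\Psi\big(\Psi+\rho\,m_*^{1-2/q}\big)\frac{\log^4(enK)}{\sqrt n}.$$

(c) For the hinge loss, (b) holds with $m_*$ replaced by $1$.

**Remark.** Up to logarithms, Corollary 5.1 of Ghanooni et al. gives $\lambda R\Lambda(\Psi+\rho)\sqrt{(D+\log K)/n}$, where $R$ bounds $\|Ux\|_1$. On the Frobenius ball, an input of norm $\Psi$ forces $R\ge\sqrt d\,\Lambda\Psi$. Part (a) therefore saves a factor $\sqrt{dD}$, up to logarithms.

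### 5.2 Nonlinear Features

Let $L\ge2$ and $f(x)=\sigma_L(V_L\cdots\sigma_1(V_1x))$. Each $\sigma_l$ applies one $1$-Lipschitz function vanishing at zero to every coordinate. The widths are arbitrary. We impose the constraints of Lemma 7.3 of Ghanooni et al., on which their network bound rests.

- For $l<L$, we have $\|V_l\|_{\rm op}\le s_l$, and the row norms of $V_l$ sum to at most $a_l$.
- The rows of $V_L$ have norm at most $s_L$, and $\|V_L\|_F\le a_L$.

We also require $\|f(x)\|_1\le R$ for $\|x\|\le\Psi'$. Without loss of generality, $\alpha_l:=a_l/s_l\ge1$. Put

$$P=\prod_{l=1}^Ls_l,\qquad\nu=\min\{D,\alpha_{L-1}\},\qquad\Xi=\Big(\sum_{l<L}\alpha_l^{2/3}+(\alpha_L\sqrt\nu)^{2/3}\Big)^{3/2}.$$

**Corollary 5.2.** For this class and any attack of Section 3.2, with probability at least $1-\gamma$,

$$\operatorname{Gap}(\mathcal F)\le\Gamma+C\lambda R\Psi'P\,\frac{\Xi\log^4(en)+\sqrt{\alpha_1}\,\omega\log(en)}{\sqrt n}.$$

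**Remark.** The corresponding numerator of Ghanooni et al. is $L(\sum_l\alpha_l^2)^{1/2}\sqrt{D+\log K}$, up to logarithms. Hölder's inequality gives $\Xi\le L(\nu\sum_l\alpha_l^2)^{1/2}$, so ours is never larger, up to powers of $\log n$. For zonoid attacks, our numerator is bounded independently of $D$ and the widths, and $\sqrt{\log K}$ multiplies only the first-layer quantity $\sqrt{\alpha_1}$.

## 6 Lower Bounds

**Theorem 6.1.** Fix $n,K,d\ge1$, $q\in[2,4]$, $p\in[2,\infty]$ and $\Psi,\rho,\Lambda,\lambda>0$. For all sufficiently large $D$, the following hold for the $\ell_p$-attack of Euclidean radius $\rho$.

(a) For the hinge loss and some discrete latent-class distribution,
$$\mathbb E\operatorname{Gap}(\mathcal F_q)\ge c\Lambda^2\Psi(\Psi+\rho)\min\Big\{1,\sqrt{\log(2K)/n}\Big\}.$$

(b) For some permutation-invariant $\lambda$-Lipschitz loss and some discrete latent-class distribution,
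$$\mathbb E\operatorname{Gap}(\mathcal F_q)\ge c\lambda\Lambda^2\rho\min\{\rho,\Psi\}\,\frac{m_*^{1-2/q}}{\sqrt{n\log(en)}}.$$

When $\log K\le n$, part (a) matches Theorem 5.1(a) up to powers of $\log n$, for every attack radius. Part (b) matches Theorem 5.1(b) whenever $\rho$ is at least a fixed multiple of $\Psi$. In that case, taking the worst dimension, loss and distribution,

$$\sup\mathbb E\operatorname{Gap}(\mathcal F_q)=\widetilde\Theta\left(\lambda\Lambda^2\Psi\rho\,\frac{\min\{K,d,n^{1/3}\}^{1-2/q}}{\sqrt n}\right),\qquad2\le q\le4,$$

where $\widetilde\Theta$ hides powers of $\log(enK)$. For example, take $q=4$ and $d$ large. Up to logarithms, the rate is $n^{-1/2}$ with many negatives and no attack, and also with an attack and one negative. With an attack and $K\ge n^{1/3}$ negatives, it is $n^{-1/3}$.

Some structure on the perturbation set is needed to remove $\sqrt D$.

**Proposition 6.2.** Let $n\ge2$ and $K=\Lambda=\Psi=1$. There are $D\le Cn\log n$, $d\le C\log n$, a symmetric convex set $\mathcal C\subset\mathbb B^D$ and a discrete latent-class distribution such that, for the hinge loss and the attack $x+\mathcal C$, we have $\mathbb E\operatorname{Gap}(\mathcal F_2)\ge c/\log n$.

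Hence no bound $\widetilde O(D^\alpha/\sqrt n)$ with $\alpha<1/2$ holds for all convex attacks.

## 7 Proofs

### 7.1 Proofs of Results in Section 5.1

We use twice that there are at most $2^N$ nonincreasing sequences of nonnegative integers with sum at most $N$.

*Proof of Theorem 5.1(a).* Here $\kappa_f(u,v)=u^TT_fv$ with $T_f=\Psi\Psi'U^TU$. Assumption 4.1 holds with $\tau=\varphi=\Lambda^2\Psi\Psi'$. Aligning eigenbases shows that $d_{\rm rot}$ is at most the largest difference between corresponding sorted eigenvalues. Rounding these down to multiples of $\epsilon$ gives $\mathcal E_{\rm rot}(\epsilon)\le\tau/\epsilon$, and $\mathcal E_{\rm rot}(\epsilon)=0$ for $\epsilon>\tau$. The entropy integral is at most $2\tau$, and Theorem 4.1 gives the claim. □

*Proof of Theorem 5.1(b).* Scale to $\Lambda=1$. Write $M=U^TU$, $m=m_*$ and $t=m^{-2/q}$, so that $1\le mt\le\sqrt n$.

**Step 1: from perturbations to mixtures of negatives.** Put $z_{ik}=(x_i^+-x_{ik}^-)/(2\Psi)$ and

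$$\mathcal V=\bigcup_{i\le n}\Big\{\sum_k\mu_kz_{ik}:\|\mu\|_1\le1\Big\}\subset\mathbb B^D.$$

Let $Z=\mathcal B/\rho$, with $Z=\{0\}$ if $\rho=0$, and let $h=h_Z$. The score vectors attainable on tuple $i$ form a compact convex set. Its support function at $\mu$ is $2\Psi(x_i^TMz+\rho h(Mz))$, where $z=\sum_k\mu_kz_{ik}$. The $\ell_\infty$-Hausdorff distance between compact convex sets is the largest difference of their support functions on the $\ell_1$-ball. Therefore

$$d_S(M,M')\le2\lambda\Psi\Big(\max_{i,k}|x_i^T(M-M')z_{ik}|+\rho\sup_{z\in\mathcal V}|h(Mz)-h(M'z)|\Big).\tag{4}$$

Since $q\le4$, we have $\|M\|_F\le1$. Apply Lemma 4.1 with $M$ as a single row and $H=\{x_iz_{ik}^T/\Psi\}$. The first distance in (4) has entropy at most $C\log(enK)/\epsilon^2$ at scale $\Psi\epsilon$.

**Step 2: splitting the spectrum.** We show that the second distance has entropy at most

$$C(mt/\epsilon)^2\log^5(enK)\tag{5}$$

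at scale $C\epsilon$, for $mt/\sqrt n\le\epsilon\le1$. At scales above $1$ its entropy is zero.

Write $M=Q^TTQ+M_>$, where $Q\in O(D)$ and the diagonal matrix $T$ holds the $m$ largest eigenvalues in decreasing order. The eigenvalues of $M$ have $\ell_{q/2}$-norm at most one, so

$$\operatorname{tr}T\le mt,\qquad\|M_>\|_{\rm op}\le t,\qquad\|M_>\|_F^2\le t^{2-q/2}=mt^2.$$

Round the entries of $T$ down to multiples of $\epsilon$. This changes $h(Mz)$ by at most $\epsilon$ and leaves at most $2^{mt/\epsilon}$ choices. We may thus fix $T$. By (1),

$$h(Mz)=\mathbb E|\langle Q\xi,TQz\rangle+\langle M_>\xi,z\rangle|=h_{TQZ}(Qz)+\Phi_M(TQz,z).$$

Here $\Phi_M$ is as in Lemma 4.2, with $\zeta$ the first $m$ coordinates of $Q\xi$ and $\vartheta=M_>\xi$.

**Step 3: three partitions.** We determine each of the following to within $\epsilon$.

1. The vectors $TQz$ for $z\in\mathcal V$. By convexity it suffices to treat the $z_{ik}$. Lemma 4.1 gives entropy $C(mt/\epsilon)^2\log(enK)$.
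2. The set $TQZ$. Lemma 4.3 gives entropy $C(mt/\epsilon)^2\log^5(en)$.
3. The function $\Phi_M$ on the product $\Omega$ of an $\epsilon$-net of $\mathbb B^m$ and an $(\epsilon/t)$-net of $\mathcal V$.

For the third item, note that $\epsilon/t\ge m/\sqrt n$. If $m=d$, then $M_>=0$ and there is nothing to determine. If $m=K$, then $\mathcal V$ lies in $n$ unit balls of dimension at most $m$, so a net of size $n(3\sqrt n)^m$ suffices.

Otherwise $m^3\ge n$, and hence $\epsilon/t\ge m^{-1/2}$. A point of $\mathcal V$ is the mean of a distribution on $\{\pm z_{ik}\}_k$ for some $i$. The average of $m$ independent draws has mean squared error at most $1/m$ (Maurey's argument), so a net of size $n(2K)^m$ suffices.

In both nontrivial cases, Lemma 4.2 applies with $J=C\log(enK)$. The common refinement therefore has entropy at most (5). For two matrices in one cell,

$$|h_{TQZ}(Qz)-h_{TQ'Z}(Q'z)|\le\|T(Q-Q')z\|+\epsilon\le2\epsilon,$$

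and their $\Phi$-terms differ by at most $C\epsilon$ by (3). This proves (5).

**Step 4: integration.** For $\eta\ge n^{-1/2}$, use scale $\eta$ in Step 1 and $mt\eta$ in (5). Then

$$\mathcal E_S\big(C\lambda\Psi(\Psi+\rho mt)\eta\big)\le C\eta^{-2}\log^5(enK),$$

and the left side vanishes for $\eta\ge2$. Since $mt=m_*^{1-2/q}$, (2) completes the proof. □

*Proof of Theorem 5.1(c).* For the hinge loss, the maxima over negatives and perturbations commute:

$$g_f(X_i)=\Big(1+2\Psi\max_k\big(\rho h(Mz_{ik})-x_i^TMz_{ik}\big)\Big)_+.$$

Thus (4) holds with $\mathcal V$ replaced by $\{z_{ik}\}$. Apply Lemma 4.2 with $m=t=1$, $\zeta=0$, $\vartheta=M\xi$ and $\Omega=\{(0,z_{ik})\}$, and integrate as in Step 4. □

### 7.2 Proofs of Results in Section 5.2

**Lemma 7.1.** Let $0<\epsilon\le\alpha$, and consider matrices $W$ of a fixed size whose $j$-th row has norm at most $\alpha/j$. There is a set of matrices of log-cardinality at most $C(\alpha/\epsilon)^2\log^3(2+\alpha/\epsilon)$ such that, for each $W$, some $WQ$ with $Q$ orthogonal is within $4\epsilon$ of this set in operator norm.

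*Proof.* Scale to $\alpha=1$. Let $k_0=\lceil\log_2(2/\epsilon^2)\rceil$ and $\eta=\epsilon/\sqrt{k_0}$. The rows of index at least $2^{k_0}$ have total Frobenius norm at most $\epsilon$, and we set them to zero.

For $k\le k_0$, the block of rows $2^{k-1}\le j<2^k$ has $m_k=2^{k-1}$ rows and squared Frobenius norm at most $1/m_k$. Deleting its singular values below $\eta$ leaves rank at most $r_k=\min\{m_k,\lfloor1/(m_k\eta^2)\rfloor\}$. Write the truncated block as $A_kE_k$, with inner dimension $r_k$ and both factors of operator norm at most one.

Summing two geometric series gives $\sum_kr_k\le4/\eta$. After one common rotation, all $E_k$ are therefore supported on the first $4/\eta$ columns. The factors then have at most $\sum_k(m_kr_k+4r_k/\eta)\le(k_0+16)/\eta^2$ entries. Replace each factor by a point of an $\eta$-net of its operator-norm unit ball. By the volume bound, this costs $\log(3/\eta)$ per entry. Each block has now moved by at most $3\eta$, so the stacked blocks have moved by at most $3\eta\sqrt{k_0}=3\epsilon$. □

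*Proof of Corollary 5.2.* Put $W_l=V_l/s_l$ and $G=R\Psi'P$. Let $F_l(u)$ be the output of layer $l$ at $\Psi'u$, divided by $\Psi's_1\cdots s_l$. This is a network with weights $W_l$ whose activations are still $1$-Lipschitz and vanish at zero. For $l<L$, the nuclear norm of $W_l$ and $\|W_l\|_F^2$ are both at most $\alpha_l$. By $\ell_1$–$\ell_\infty$ duality, Assumption 4.1 holds with

$$T_f=G(W_1^TW_1)^{1/2},\qquad\tau=G\alpha_1,\qquad\varphi=G\sqrt{\alpha_1}.$$

Permuting units does not change $\kappa_f$, so we sort the rows of every layer by decreasing norm. Let $b_1=\alpha_1$, let $b_l=\max\{\alpha_l,\alpha_{l-1}\}$ for $1<l<L$, and let $b_L=\alpha_L\sqrt\nu$. For $\epsilon\le1$, set $\epsilon_l=\epsilon(b_l/\Xi)^{2/3}$. Then

$$\sum_l\epsilon_l\le2\epsilon,\qquad\sum_l(b_l/\epsilon_l)^2\le2(\Xi/\epsilon)^2.$$

We build a reference network $\hat F$ layer by layer, choosing one admissible matrix $\hat W_l$ in each nonempty cell. For the first layer, we rotate the input and use Lemma 7.1. Given $\hat F_{l-1}$, let $H=\hat F_{l-1}(\mathbb B^D)$. This set lies in the unit ball. It is a $1$-Lipschitz image of $\mathbb B^D$, and also of a subset of the image of a unit ball under $\hat W_{l-1}$. Such maps do not increase Gaussian width (Sudakov–Fernique), so $w(H)^2\le\min\{D,\alpha_{l-1}\}$.

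For $1<l<L$, the rows beyond $\lceil(\alpha_l/\epsilon_l)^2\rceil$ have total Frobenius norm at most $\epsilon_l$. The other rows obey the bounds $\min\{1,\alpha_l/j\}$, whose sum is at most $C\alpha_l\log(2+\alpha_l/\epsilon_l)$ and whose squares sum to at most $2\alpha_l$. Lemma 4.1 determines $W_l$ on $H$ to within $3\epsilon_l$, with entropy $C(b_l/\epsilon_l)^2\log^2(2+b_l/\epsilon_l)$.

In the last layer we need only $\ell_\infty$-accuracy. Row $j$ has norm at most $\alpha_L/\sqrt j$, so rows beyond $(\alpha_L/\epsilon_L)^2$ can be ignored. Applying Lemma 4.1 to each other row separately gives total entropy $C(b_L/\epsilon_L)^2\log(2+b_L/\epsilon_L)$.

Decompose

$$W_lF_{l-1}-\hat W_l\hat F_{l-1}=W_l(F_{l-1}-\hat F_{l-1})+(W_l-\hat W_l)\hat F_{l-1}.$$

The errors add, so $\|F_L-\hat F_L\|_\infty\le C\epsilon$ on $\mathbb B^D$. Two members of $\mathcal F$ with the same reference are thus within $CG\epsilon$ in $d_{\rm rot}$. Hence

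$$\mathcal E_{\rm rot}(CG\epsilon)\le C(\Xi/\epsilon)^2\log^3(2+\Xi/\epsilon),$$

and $\mathcal E_{\rm rot}$ vanishes beyond $2G$. Apply Theorem 4.1 with $a=G\Xi/\sqrt n$. □

### 7.3 Proofs of Results in Section 6

For $p\ge2$, the $\ell_p$-ball of Euclidean radius $\rho$ contains the cube $\{\|\delta\|_\infty\le\rho/\sqrt D\}$.

*Proof of Theorem 6.1(a).* Let $D\ge8K$, and let $u$ be the unit vector with equal positive entries on coordinates $4K+1,\dots,D$. Take the uniform distribution on the classes $\Psi(u+e_j)/\sqrt2$, $j\le4K$. Let $g_j$ be the adversarial loss of the rank-one feature $\Lambda\langle v_j,x\rangle$, where $v_j=(u+e_j)/\sqrt2$. The number $h_{\mathcal B}(v_j)$ is independent of $j$ and is at least $\rho/2$.

The loss $g_j$ depends only on which members of the tuple have class $j$, through the same function for every $j$. Suppose the anchor does not have class $j$. Then $g_j=1+A$ if some negative has class $j$, and $g_j=1$ otherwise, where

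$$A=\Lambda^2\frac\Psi2\Big(\frac\Psi2+h_{\mathcal B}(v_j)\Big)\ge\frac{\Lambda^2\Psi(\Psi+\rho)}4.$$

For $j\le2K$, put $\Delta_{ij}=g_{2j-1}(X_i)-g_{2j}(X_i)$. With probability at least $1/8$, the anchor is outside this pair of classes and exactly one negative is inside it. Thus $\mathbb E|\Delta_{ij}|\ge A/8$.

Exchanging the two classes within tuple $i$ preserves the distribution, negates $\Delta_{ij}$ and fixes all other entries. So $(\Delta_{ij})$ has the law of $(\chi_{ij}|\Delta_{ij}|)$ with independent fair signs $\chi_{ij}$. All $g_j$ have the same mean, and Jensen's inequality gives

$$\mathbb E\operatorname{Gap}(\mathcal F_q)\ge\frac1{2n}\mathbb E\max_j\Big|\sum_i\Delta_{ij}\Big|\ge\frac A{16n}\mathbb E\max_{j\le2K}\Big|\sum_i\chi_{ij}\Big|.$$

Split the indices $i$ into $b=\min\{n,\lfloor\log_2(2K)\rfloor\}$ nearly equal blocks. Write each block sum as its modulus times an independent fair sign. With probability at least $1-1/e$, some $j$ has all $b$ signs positive. By Khintchine's inequality, the sum for the first such $j$ has conditional mean at least $c\sqrt{nb}$. The claim follows. □

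*Proof of Theorem 6.1(b).* The feature map will store about $r$ bits in each of about $n/r$ columns. We design the loss so that the adversary can increase it only by reading out a whole column, which it can do with the help of $r$ distinct negatives.

Shrinking $\Psi$ if necessary, assume $\Psi\le\rho$. Let $c_0$ be a small absolute constant. If $m_*$ is bounded by an absolute constant, part (a) applied to $\lambda$ times the hinge loss suffices. Otherwise, let $r$ be the largest power of two below $c_0m_*/\log(em_*)$. We may assume that $r$ is large and that

$$r+1\le d,\qquad r^3\le n,\qquad(r+2)e^{-K/(20(r+2))}\le1/20.$$

Set

$$N_1=\lfloor r/20\rfloor,\quad N_2=\lceil2n/N_1\rceil,\quad t=10^{-5}r^{-2/q},\quad\eta=c_0r/\sqrt n,\quad\epsilon=t\eta/20.$$

Then $t\le10^{-5}r^{-1/2}$ and $\eta\le r^{-1/2}$.

**Step 1: a code.** For each $Y\subset[N_1]$, multiply the rows of a normalized Hadamard matrix coordinatewise by one random sign vector, chosen independently for different $Y$. This gives an orthonormal basis $\mathcal S_Y\subset\{\pm r^{-1/2}\}^r$. Since $4^{N_1}r^2e^{-r/8}<1$, Hoeffding's inequality lets us fix the bases so that

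$$\langle s,s'\rangle\le1/2\qquad(s\in\mathcal S_Y,\ s'\in\mathcal S_{Y'},\ Y\ne Y').$$

Given any $Y_1,\dots,Y_{N_2}$, draw $s^a$ uniformly and independently from $\mathcal S_{Y_a}$. The matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) gives

$$\mathbb E\Big\|\sum_as^a(s^a)^T\Big\|_{\rm op}\le2N_2/r+\log r.$$

As $N_2\le Cn/r$ and $c_0$ is small, we can choose the $s^a$ so that $W=\eta[s^1,\dots,s^{N_2}]$ has operator norm at most one.

**Step 2: data and features.** For large $D$ there are unit vectors $u_0,\dots,u_r,v_1,\dots,v_{N_2}$ with disjoint supports, such that $\|u_0\|_\infty\le3/\sqrt D$ and $\|u_j\|_\infty\le3\sqrt{r/D}$. Let $\theta_j=0.1+j/(10r)$ and $\theta_b'=0.4+b/(10r)$. The classes are $\Psi/6$ times the following vectors:

- the *markers* $0$, $u_0$ and $\theta_ju_0+u_j$ for $j\in[r]$, which share mass $1/20$ equally;
- the *probes* $\theta_b'u_0+v_a$ for $(a,b)\in[N_2]\times[N_1]$, which share the remaining mass equally.

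Call a tuple *regular* if its anchor is a probe and every marker appears among its negatives. These two events are independent, and each has probability at least $19/20$.

Define $\pi(x)=(\langle u_j,x\rangle)_{j=1}^r+W(\langle v_a,x\rangle)_{a=1}^{N_2}$ and

$$Ux=\frac\Lambda{\sqrt2}\big(\langle u_0,x\rangle,\sqrt t\,\pi(x)\big).$$

Since $\|\pi\|_{\rm op}\le\sqrt2$, we have $\|U\|_{S_q}^q\le\Lambda^q(2^{-q/2}+rt^{q/2})\le\Lambda^q$.

For an attacked anchor $\tilde x$, put $y_0=6\langle u_0,\tilde x\rangle/\rho$ and $y=6\pi(\tilde x)/\rho$. Always $\|y\|\le17$. In units of $G=\Lambda^2\rho\Psi/72$, the scores are $z_k=\psi(x^+)-\psi(x_k^-)$, where $\psi$ takes the values

$$0,\quad y_0,\quad y_0\theta_j+ty_j\quad\text{on the markers},\qquad y_0\theta_b'+t\eta\langle y,s^a\rangle\quad\text{on probe }(a,b).$$

**Step 3: the loss.** For $z\in\mathbb R^K$, let $\bar z=\max_kz_k$ and $\underline z=\min_kz_k$. Call $(b,s)$ *valid* if $s\in\mathcal S_Y$ for some $Y\ni b$. Define

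$$e_{b,s}(z)=\max\Big\{|\bar z-\underline z-1|,\ \ |\bar z-\theta_b'-t\eta|,\ \ \max_{j\le r}\min_k|\bar z-z_k-\theta_j-ts_j|\Big\},$$

$$\ell_0(z)=\tfrac12\Big(\epsilon-\min_{(b,s)\text{ valid}}e_{b,s}(z)\Big)_+.$$

This function is permutation-invariant, is $1$-Lipschitz for $\ell_\infty$, and takes values in $[0,\epsilon/2]$. It does not depend on the sets $Y_a$. We use the loss $\lambda G\ell_0(\cdot/G)$. We claim that on a regular tuple with anchor $(a,b)$,

$$\sup_{\delta\in\mathcal B}\ell_0(z)=\frac\epsilon2\,\mathbf 1\{b\in Y_a\}.\tag{6}$$

If $b\in Y_a$, take

$$\delta=\frac{\rho-\Psi\theta_b'}6u_0+\frac{\rho-\Psi\eta}6\sum_js_j^au_j.$$

Then $\|\delta\|_\infty\le\rho/\sqrt D$, $y_0=1$ and $y=s^a$. Hence $e_{b,s^a}(z)=0$, as required.

Now let $b\notin Y_a$. Suppose some perturbation gives $e_{b',s}(z)<\epsilon$, with $s\in\mathcal S_Y$ and $b'\in Y$. We use the three conditions in $e_{b',s}$ to reach a contradiction.

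Every term of $\psi$ containing $t$ has modulus at most $17t<0.01$. The first condition therefore forces $|y_0|\ge0.9$. The extreme values of $\psi$ are then $0$ and $y_0$, so $\big||y_0|-1\big|<\epsilon$. If $y_0<0$, each $\bar z-z_k$ is either zero or at least $0.4$, which violates the third condition. Thus $|y_0-1|<\epsilon$, $\bar z=\psi(x^+)$ and $\bar z-z_k=\psi(x_k^-)$.

The second condition gives $|\theta_b'-\theta_{b'}'|\le2\epsilon+18t\eta<1/(10r)$. Hence $b'=b$, so $Y\ne Y_a$. The same condition now yields

$$\langle y,s^a\rangle\ge1-2\epsilon/(t\eta)=0.9.\tag{7}$$

By the third condition, for each $j\in[r]$ there is $j'\in[r]$ with

$$|\theta_{j'}+ty_{j'}-\theta_j-ts_j|\le2\epsilon,$$

because the probes and the other two markers are too far away. The numbers $\theta_j+ts_j$ are more than $4\epsilon$ apart, so $j\mapsto j'$ is injective. If $j'\ne j$, then $t|y_{j'}|\ge1/(20r)$. Thus $E=\{j:j'\ne j\}$ has size at most $(340rt)^2$, and $\sqrt{|E|/r}\le0.0034$. For $j\notin E$, we have $|y_j-s_j|\le2\epsilon/t\le0.1/\sqrt r$. Consequently

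$$\langle y,s^a\rangle\le\langle s,s^a\rangle+0.1+\|y-s\|\sqrt{|E|/r}\le0.7.$$

This contradicts (7) and proves (6).

**Step 4: the gap.** Given $S$, let $Y_a$ consist of those $b$ for which $(a,b)$ is not a training anchor. At least half of the probes are of this kind. By (6), in units of $\lambda G\epsilon/2$, the population risk is at least $\frac12(19/20)^2>0.45$. The empirical risk is at most the fraction of irregular tuples, whose expectation is at most $0.1$. Therefore

$$\mathbb E\operatorname{Gap}(\mathcal F_q)\ge c\lambda G\epsilon\ge c\lambda\Lambda^2\rho\Psi\,r^{1-2/q}/\sqrt n.$$

Finally, $r\ge cm_*/\log(en)$ and $1-2/q\le1/2$. □

*Proof of Proposition 6.2.* Let $d=\lceil C\log n\rceil\ge2$. Choose unit vectors $z_1,\dots,z_{4n}\in\mathbb R^d$ and $y_Y\in\mathbb R^{\lceil Cn\rceil}$, $Y\subset[4n]$, such that distinct vectors in each family have inner product at most $0.1$ in modulus. Normalized random sign vectors have this property with positive probability.

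Take the uniform distribution on the classes $(z_i,0)$. Let

$$\mathcal C=\operatorname{conv}\{\pm(0,y_Y\otimes z_j):j\in Y\subset[4n]\},\qquad U_Y(u,v)=\frac{u+(y_Y^T\otimes I)v}{\sqrt{2d}}.$$

Then $\|U_Y\|_F=1$, and all scores have modulus at most $2/d\le1$. For anchor $i$ and negative $i'$, the adversarial hinge loss is a term independent of $Y$ plus $H_Y(i,i')/(2d)$, where

$$H_Y(i,i')=\max_{Y',\,j\in Y'}|\langle y_Y,y_{Y'}\rangle\langle z_j,z_i-z_{i'}\rangle|.$$

If $i,i'\notin Y$, then $H_Y\le0.2$. If $i\in Y$ and $i'\ne i$, then $H_Y\ge0.9$. Let $Y$ be the set of classes absent from $S$, so $|Y|\ge2n$. The empirical mean of $H_Y$ is at most $0.2$, while its population mean is at least $0.9\cdot\frac12\cdot\frac78>0.39$. The term independent of $Y$ has zero expected signed gap. Hence $\mathbb E\operatorname{Gap}(\mathcal F_2)\ge c/d$. □

## 8 Conclusion

Comparing features modulo rotations removes the dimension factor caused by discretizing an $\ell_p$-attack with $p\ge2$. For linear features and general Lipschitz losses, the remaining dependence on $K$ is logarithmic under the Frobenius constraint and polynomial, up to saturation, for Schatten exponents in $(2,4]$.

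The polynomial lower bound uses a specially constructed nonconvex loss. The hinge loss does not attain it, and we do not know whether the logistic loss does. We have not optimized the logarithmic factors or shown that the network bound is tight. For $1<p<2$, our bound still contains a power of $D$ through $\omega$.

## A Appendix

### A.1 Proofs of Lemmas 4.1–4.4

We use the following published results.

- **Dual Sudakov inequality** (Pajor and Tomczak-Jaegermann; see Ledoux & Talagrand, 1991, Section 3.3). For a seminorm $N$, the Euclidean ball of radius $r$ has entropy at most $C(r\,\mathbb EN(g)/\epsilon)^2$.
- **Chevet's inequality** (Vershynin, 2018, Theorem 8.7.1). For a standard Gaussian matrix $\mathbf G$ and sets $H,H'$ of Euclidean radii $r,r'$, we have $\mathbb E\sup_{u\in H,v\in H'}\langle\mathbf Gu,v\rangle\le C(r'w(H)+rw(H'))$.
- **Convex concentration** (Boucheron et al., 2013, Theorem 6.10). A convex $s$-Lipschitz function of independent fair signs exceeds its mean by $u$ with probability at most $e^{-u^2/(8s^2)}$.
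- **Shattering and entropy** (Rudelson & Vershynin, 2006, Theorem 4.4). A class *shatters* a set at scale $\eta$ if there are levels such that, for every subset, some function is at least $\eta$ above the levels on that subset and at most the levels elsewhere. Consider a class bounded by one on $N$ points, and let $0<\epsilon<1/2$ and $0<\alpha<1$. Its log-covering number at radius $\epsilon$ in the supremum norm is at most $Cv\log(N/\epsilon)\log^\alpha(2N)$, where $v$ is the largest size of a set shattered at scale $c\alpha\epsilon$.
- **Pietsch factorization** (see Tropp, 2009). Every real matrix $A$ can be written as $A'\operatorname{diag}(\sqrt{\mu_j})$, where $\mu$ is a probability vector and $\|A'\|_{\rm op}\le\sqrt{\pi/2}\,\|A\|_{\infty\to2}$.

*Proof of (1).* Suppose $\mathcal B=\sum_j[-b_j,b_j]$ and $\rho>0$. The matrix $A$ with columns $b_j$ has $\|A\|_{\infty\to2}=\rho$. Let $\xi=b_j/(\rho\mu_j)$ with probability $\mu_j$. Then $\rho\,\mathbb E|\langle\xi,v\rangle|=h_{\mathcal B}(v)$ and $\mathbb E\xi\xi^T=A'A'^T/\rho^2\preceq2I$. For a general zonoid, pass to a weakly convergent subsequence of these laws. The second-moment bound gives tightness and uniform integrability, and it persists in the limit. □

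*Proof of Lemma 4.1.* Discard the rows with $b_j=0$. Write $w=w(H)$ and $\mu_j=\min\{b_j,\|b\|_1/w^2\}$, with $\mu_j=b_j$ if $w=0$. Let $\Sigma=\operatorname{diag}(\sqrt{\mu_j})$. Every admissible $W$ equals $\Sigma A$ with

$$\|A\|_F^2\le\sum_j\frac{b_j^2}{\mu_j}\le\|b\|_1+\frac{w^2\|b\|^2}{\|b\|_1}.$$

For the seminorm $N(A)=\sup_{u\in H}\|\Sigma Au\|$, Chevet's inequality gives

$$\mathbb EN(\mathbf G)\le C\Big(w\max_j\sqrt{\mu_j}+\Big(\sum_j\mu_j\Big)^{1/2}\Big)\le C\sqrt{\|b\|_1}.$$

The dual Sudakov inequality completes the proof. □

*Proof of Lemma 4.2.* Since $|\Phi|\le\sqrt2\,t$, we may assume $\epsilon\le3t$. Suppose that $(a_i,z_i)_{i\le N}$ is shattered at a scale $\eta\le\epsilon$. We first show that

$$N\le Cmt^2\eta^{-2}\log(3m/\eta).\tag{8}$$

Put $\theta=c\eta/\sqrt m$ with $c$ small, and $A=m\log(3/\theta)$. If $N<A$, then (8) holds because $\eta\le3t$. So assume $N\ge A$. For deterministic vectors $\zeta,\vartheta$, write

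$$\Delta_i(\zeta,\vartheta)=|\langle\zeta,a_i\rangle+\langle\vartheta,z_i\rangle|-|\langle\zeta,a_i\rangle|,\qquad|\vartheta|_N^2=\frac1N\sum_i\langle\vartheta,z_i\rangle^2.$$

Let $\zeta$ range over a $\theta$-net of $\mathbb B^m$, and let $b,s$ range over $\{2^{-j}:0\le j\le\lceil\log_2(1/\theta)\rceil\}$. There are at most $e^{CA}$ triples. For independent fair signs $\chi_i$, define

$$Y_{\zeta,b,s}=\sup_{\|\vartheta\|\le b,\ |\vartheta|_N\le s}\ \sum_i\chi_i\Delta_i(\zeta,\vartheta).$$

For fixed $\zeta$, each $\Delta_i$ is a $1$-Lipschitz function of $\langle\vartheta,z_i\rangle$ that vanishes at zero. The contraction inequality gives $\mathbb EY_{\zeta,b,s}\le b\sqrt N$. Also $Y_{\zeta,b,s}$ is convex and $s\sqrt N$-Lipschitz in $\chi$. By concentration and a union bound, with probability at least $3/4$ all triples satisfy $Y_{\zeta,b,s}\le\sqrt N(b+Cs\sqrt A)$. Fix $\chi$ such that this holds for both $\chi$ and $-\chi$.

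Suppose $\|\zeta\|+\|\vartheta\|=1$. Moving $\zeta$ to the net changes each $\Delta_i$ by at most $2\theta$. We can choose admissible $b\le2\|\vartheta\|+\theta$ and $s\le2|\vartheta|_N+\theta$. Using $N\ge A$, we obtain

$$\Big|\frac1N\sum_i\chi_i\Delta_i(\zeta,\vartheta)\Big|\le C\frac{\|\vartheta\|+|\vartheta|_N\sqrt A}{\sqrt N}+C\theta(\|\zeta\|+\|\vartheta\|).$$

Both sides are positively homogeneous, so this holds for all $(\zeta,\vartheta)$. Take expectations and use the moment conditions. Every $\Phi$ in the class satisfies

$$\Big|\frac1N\sum_i\chi_i\Phi(a_i,z_i)\Big|\le Ct\sqrt{A/N}+C\theta\sqrt m.$$

For the two functions realizing the patterns $\chi$ and $-\chi$, the signed averages differ by at least $\eta$. With $c$ small, this gives $\eta\le Ct\sqrt{A/N}$, which is (8).

Now apply the Rudelson–Vershynin bound to the functions $\Phi/2$ on $\Omega$, with radius $\epsilon/8$ and $\alpha=1/(2J)$. By (8), $v\le Cmt^2J^3/\epsilon^2$. Moreover $\log(8|\Omega|/\epsilon)\le CmJ$ and $\log^\alpha(2|\Omega|)\le(2mJ)^{1/(2J)}\le C$. Multiplying these estimates proves the lemma. □

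*Proof of Lemma 4.3.* Scale to $\tau=1$. We may assume $\epsilon<1$ and, after a change of basis, $T=\operatorname{diag}(t_1\ge t_2\ge\cdots)$. The Hausdorff distance is the supremum distance on $\mathbb B^D$ between support functions. By (1), absorbing the radius of $Z$ into $\xi$, we have $h_{TQZ}(z)=\mathbb E|\langle Q\xi,Tz\rangle|$.

Let $P_k$ project onto the first $2^k-1$ coordinates, and put $F_{Q,k}(z)=\mathbb E|\langle Q\xi,P_kTz\rangle|$. Then $F_{Q,0}=0$. For $k_0=\lceil\log_2(2/\epsilon)\rceil$, the bound $t_j\le1/j$ gives $|h_{TQZ}-F_{Q,k_0}|\le\epsilon$ on $\mathbb B^D$.

Fix $k\le k_0$, and let $m=2^{k-1}$ and $\Pi=P_k-P_{k-1}$. If $t_m=0$, the increment $F_{Q,k}-F_{Q,k-1}$ vanishes. Otherwise it equals $\Phi(P_{k-1}Tz,\Pi z)$, where $\Phi$ is as in Lemma 4.2 with

$$\zeta=P_{k-1}Q\xi,\qquad\vartheta=\Pi TQ\xi,\qquad t=t_m.$$

Set $\epsilon_k=\epsilon(mt_m+1/k_0)/3$. Since $\sum_k2^{k-1}t_{2^{k-1}}\le2$, we have $\sum_k\epsilon_k\le\epsilon$. Both arguments of $\Phi$ lie in unit balls of dimension at most $m$. Let $\Omega$ be a product of $\epsilon_k$-nets of these balls. Lemma 4.2 applies with $J=C\log(2/\epsilon)$. Together with (3), it determines the increment to within $C\epsilon_k$ with entropy at most

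$$C(mt_m/\epsilon_k)^2J^4\le C\epsilon^{-2}\log^4(2/\epsilon).$$

The common refinement over the $k_0$ levels has cells of diameter at most $C\epsilon$. Rescaling $\epsilon$ finishes the proof. □

*Proof of Lemma 4.4.* Partition $\mathcal F$ into cells of $d_{\rm rot}$-diameter at most $\epsilon$. Fix a cell and a member $f_0$. By compactness of $O(D)$, each $f$ in the cell has a matrix $Q_f\in O(D)$ with

$$|\kappa_f(u,v)-\kappa_{f_0}(Q_fu,Q_fv)|\le\epsilon\qquad(u,v\in\mathbb B^D).$$

Let $T$ retain the $\lceil\sqrt n\rceil$ largest eigenvalues of $T_{f_0}$. Then $\operatorname{tr}T\le\tau$, $\|T\|_F\le\varphi$ and $\|T_{f_0}-T\|_{\rm op}\le\tau/\sqrt n\le\epsilon$.

Partition $O(D)$ so that any $Q,Q'$ in one cell satisfy $\sup_{u\in H_S}\|T(Q-Q')u\|\le\epsilon$, and $TQ\mathcal B/\Psi'$ and $TQ'\mathcal B/\Psi'$ are within Hausdorff distance $\epsilon$. In an eigenbasis of $T$, the row norms of $TQ$ are the eigenvalues of $T$. Lemmas 4.1 and 4.3 thus give such a partition with entropy at most $C(\tau^2\log^5(en)+\varphi^2\omega^2)/\epsilon^2$. One cell suffices if $\epsilon\ge2\tau$.

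Suppose $Q=Q_f$ and $Q'=Q_{f'}$ share a cell. Take $x'\in\mathcal A(x_i)$ and $\delta\in\mathcal B$, and choose $\delta'\in\mathcal B$ with $\|TQ\delta-TQ'\delta'\|\le\epsilon\Psi'$. Put $u=(x'+\delta)/\Psi'$ and $u'=(x'+\delta')/\Psi'$. Both lie in $\mathbb B^D$, and $\|T(Qu-Q'u')\|\le2\epsilon$. For $v$ equal to $x_i^+/\Psi$ or any $x_{ik}^-/\Psi$,

$$|\kappa_f(u,v)-\kappa_{f'}(u',v)|\le2\epsilon+\|T_{f_0}(Qu-Q'u')\|+\|T_{f_0}(Q-Q')v\|\le2\epsilon+4\epsilon+3\epsilon.$$

The single perturbation $\delta'$ therefore reproduces all $K$ scores to within $18\epsilon$. Taking the supremum over $x'$ and $\delta$ gives $g_f(X_i)\le g_{f'}(X_i)+18\lambda\epsilon$. The reverse inequality follows by symmetry. □

### A.2 Proof of Theorem 4.1

Fix $a>0$ and use the cutoff $18\lambda(a+\tau/\sqrt n)$ in (2). By Lemma 4.4,

$$\frac{I(S)}{18\lambda}\le a+\frac\tau{\sqrt n}+\frac1{\sqrt n}\int_a^\infty\sqrt{\mathcal E_{\rm rot}(\epsilon)}\,d\epsilon+C\,\frac{\tau\log^{5/2}(en)+\varphi\omega}{\sqrt n}\int_{\tau/\sqrt n}^{2\tau}\frac{d\epsilon}\epsilon.$$

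The last integral equals $\log(2\sqrt n)\le\log(en)$. Taking the infimum over $a$ and applying (2) proves the theorem. □
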